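# Positive and admissible improvements on truncated estimators of the MSEs and the MSE matrices for shrinkage estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hara (2007) improved on the unbiased estimators of the mean squared error (MSE) and the MSE matrix of a shrinkage estimator by truncating them. The truncated estimators can be zero or singular. For every bounded shrinkage function, we prove that they are dominated, with a uniform gap in risk, by positive (definite) estimators that are proper Bayes and admissible. We also give explicit positive improvements for the MSE and determine the best possible limiting risk. Hara's own positive estimators are shown not to dominate the unbiased estimator in general. For the MSE matrix of the James–Stein estimator we obtain a closed-form, positive definite improvement that is asymptotically minimax. Its maximum risk is asymptotically 4.9% of that of the earlier estimators.

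## 1 Introduction

A shrinkage estimate of the kind introduced by James and Stein [8] is of limited use without a measure of its precision. Efron and Morris [4] and Carter et al. [2] obtained the uniformly minimum variance unbiased estimators (UMVUEs) of the MSE and the MSE matrix of the James–Stein estimator. Wan et al. [15] treated general shrinkage functions. These UMVUEs can be negative or indefinite.

Kubokawa and Srivastava [10] studied truncated alternatives for the James–Stein estimator, and Hara [7] extended their work to a wide class. Using the method of Stein [13], Theorem 1 of [7] gives a nonnegative estimator of the MSE that dominates the UMVUE under quadratic loss. Theorem 5 of [7] is its matrix version. Hara also proposed positive estimators, but proved dominance only for a different target, the risk reduction. Whether they dominate the UMVUE of the MSE was left open, although simulations suggested that they do. We know of no later improvement of these theorems. The work of Johnstone [9] and its extensions, surveyed by Fourdrinier and Wells [6], concerns estimation of the realized loss rather than its expectation.

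In this article we take Hara's two truncated estimators as the ones to be improved, under the same losses. Section 2 collects notation and basic facts. Section 3 gives explicit positive improvements and admissible improvements for the MSE, and Section 4 treats the MSE matrix. Section 5 establishes optimality properties and answers the open question in the negative. Section 6 contains concluding remarks.

## 2 Preliminary facts

Let $X\sim N_p(\theta,\sigma^2I)$ and $S\sim\sigma^2\chi^2_n$ be independent, with $p\ge3$, $n\ge1$ and both parameters unknown. Write
$$m=n+p,\qquad k=\frac{p-2}{n+2},\qquad \lambda=\frac{\|\theta\|^2}{\sigma^2},$$
$$U=\|X\|^2,\quad W=U/S,\quad T=U+S,\quad Y=U/T,\quad P=XX'/U.$$
We consider
$$\delta_\phi=\{1-\phi(W)/W\}X,\tag{1}$$
where $\phi$ is bounded and measurable. Boundedness is our reading of the finiteness assumption in [7]. The James–Stein estimator $\delta_{JS}$ has $\phi=k$, and its positive part $\delta_{JS}^+$ has $\phi(w)=\min(w,k)$.

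The MSE matrix is $M=E[(\delta_\phi-\theta)(\delta_\phi-\theta)']$, and the MSE is $R=\operatorname{tr}M=\sigma^2r(\lambda)$. Let $\tau$ denote either target. An estimator $\hat\tau$ is evaluated by the risk
$$D(\hat\tau)=\sigma^{-4}E\|\hat\tau-\tau\|^2,$$
with the Frobenius norm and inner product for matrices. The factor $\sigma^{-4}$ does not affect dominance or admissibility.

Put
$$\bar\phi(w)=\Big(\frac n2+1\Big)\int_1^\infty\phi(wx)x^{-n/2-2}\,dx,\qquad \chi=2(1+k)\bar\phi-2\phi-\phi^2 .$$
The UMVUEs are $\hat M_0=\ell_0P+\ell_1(I-P)$ and its trace $\hat R_0$, where
$$\ell_0=\frac Sn+\frac SW\Big\{\phi^2+2\phi-\frac{2(n+1)}{n+2}\bar\phi\Big\},\qquad \ell_1=\frac Sn-\frac{2S\bar\phi}{(n+2)W},\tag{2}$$
$$\hat R_0=\frac{pS}n-\frac{S\chi}W ,\tag{3}$$
with all functions evaluated at $W$. For smooth $\phi$ these are the formulas of [15], quoted as (4) and (5) in [7], after an integration by parts. They extend to bounded measurable $\phi$ by dominated convergence, because $E[S^2/U]<\infty$.

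With $V=pT/(m+2)$, Hara's estimators are
$$\hat R_H=\min(\hat R_0^+,V),\qquad \hat M_H=\ell_0^+P+\min(\ell_1^+,\gamma T)(I-P).\tag{4}$$
In [7], $\gamma$ is $1/(m+1)$ in the statement and $1/(m+2)$ in the proof. We allow any $\gamma\in(0,\infty]$.

For calculations we take $\sigma=1$ and $\theta=\sqrt\lambda\,v$ with $\|v\|=1$, unless stated otherwise. By symmetry $M=aI+d\,vv'$, where $a$ and $d$ depend on $\lambda$. Put $C=v'Pv$.

There is a Poisson variable $J$ with mean $\lambda/2$ such that, given $J$, the variables $(v'X)^2$, $U-(v'X)^2$ and $S$ are independent chi-squares with $1+2J$, $p-1$ and $n$ degrees of freedom. Let $N=p+2J$. Given $J$, the variables $T$, $Y$ and $C$ are then independent, with
$$T\sim\chi^2_{m+2J},\qquad Y\sim\mathrm{Beta}(N/2,n/2),\qquad E[C\mid J]=1-(p-1)/N.$$
Hence, with $\rho(y)=y^{p/2-1}(1-y)^{n/2-1}$ and $i=1,2$,
$$E[T^ih(Y)]=e^{-\lambda/2}\int_0^1h(y)F_i(\lambda y)\rho(y)\,dy,\tag{5}$$
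$$F_i(x)=\frac{2^i}{\Gamma(n/2)}\sum_{j\ge0}\frac{\Gamma(m/2+j+i)}{\Gamma(p/2+j)}\frac{(x/2)^j}{j!}\asymp(1+x)^{n/2+i}e^{x/2}.\tag{6}$$
The last relation holds because the gamma ratio is of order $(1+j)^{n/2+i}$. Since $(p-2)/(N-2)\le p/(2J+2)$, we also have
$$(p-2)E[1/U]\le p/\lambda.\tag{7}$$

Let $\tau_\infty=p$ in the scalar case and $\tau_\infty=I$ in the matrix case. We call a statistic $G$ *regular with limit $c_G$* if it has the following properties.

- It has the form $Sh(W)$ or $S\{h_0(W)P+h_1(W)(I-P)\}$.
- Its second moment is finite at $\lambda=0$.
- $G/S$ is bounded on $\{W\ge1\}$ and tends to $c_G\tau_\infty$ as $W\to\infty$.

**Lemma 1.** *(i) The target $\tau$ is positive (definite), is continuous in $\lambda$, and tends to $\tau_\infty$ as $\lambda\to\infty$. In particular, $r_*:=\inf_\lambda r(\lambda)>0$.*

*(ii) For regular $G$ and $H$, the functions $E\langle G,H\rangle$ and $E\langle G,\tau\rangle$ extend continuously to $\lambda\in[0,\infty]$. Their values at $\infty$ are obtained by replacing $G,H,\tau$ with $c_GS\tau_\infty$, $c_HS\tau_\infty$, $\tau_\infty$.*

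*Proof.* Continuity at finite $\lambda$ is the usual property of expectations in an exponential family. The limit in (i) follows from (2) and (7). If $u'Mu=0$ with $u\ne0$, then $u'\delta_\phi$ is almost surely constant. It is odd in $X$, so it vanishes. This forces $\phi(w)=w$ almost everywhere, contrary to boundedness.

By (5) and (6), $E[\|G\|^2;\,Y\le1/2]$ is finite and tends to zero as $\lambda\to\infty$. On $\{Y>1/2\}=\{W>1\}$ we use dominated convergence and the fact that $W\to\infty$ in probability. ∎

The estimator $\hat R_H$ is regular with limit $1/n$. So is $\hat M_H$ if its risk is finite at $\lambda=0$. Otherwise its risk is infinite everywhere, by (5). A scale equivariant estimator cannot be almost surely equal to a nonzero constant. Thus, for either of these regular estimators $H$, the risk $D(H)$ is continuous and positive on $[0,\infty]$, and
$$D(H)=E\langle H,H-\tau\rangle=2\|\tau_\infty\|^2/n\quad\text{at }\lambda=\infty.\tag{8}$$

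**Lemma 2.** *(i) If $\epsilon>0$ and $\epsilon E\|G\|^2\le\Psi\le E\langle G,H-\tau\rangle$, then $D(H-\epsilon G)\le D(H)-\epsilon\Psi$.*

*(ii) For any estimator $\hat R$ and any $t>0$,*
$$D\big(\max(\hat R,r_*S/t)\big)\le D(\hat R)+r_*^2\,E(\chi^2_n/t-1)_+^2 .$$

*Proof.* For (i), expand the square. For (ii), use $(\max(x,y)-r)^2\le(x-r)^2+(y-r)_+^2$ and $r\ge r_*$. ∎

## 3 Improved estimators of the MSE

### 3.1 Explicit positive estimators

Imposing a positive lower bound alone can increase the risk when $\lambda$ is large; see Theorem 6. We therefore first gain a uniform amount by shrinking $\hat R_H$, and then spend part of that gain on the lower bound.

Let $Q=D(\hat R_H)$ and $\mathcal B=\{\hat R_0>V\}$. Set $L=0$ if $\mathcal B$ has probability zero, and otherwise
$$L=\sup_{\lambda\ge0}\frac{\big(Q/2-E[\hat R_H(\hat R_H-r)]\big)_+}{E[V(V-r)1_{\mathcal B}]} .$$
Put
$$G=(1+L1_{\mathcal B})\hat R_H,\qquad \epsilon=\inf_{\lambda\ge0}\frac{Q}{2E[G^2]} .$$
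All the expectations here are one-dimensional integrals of the form (5).

**Theorem 1.** *Suppose that $r\le p$ and $r(0)<p$. Then $L<\infty$ and $\epsilon>0$. Choose $t$ so large that $r_*^2E(\chi_n^2/t-1)_+^2\le(\epsilon/4)\inf_\lambda Q$. Then the positive estimator*
$$\tilde R=\max\Big\{(1-\epsilon-\epsilon L1_{\mathcal B})\hat R_H,\ \frac{r_*S}{t}\Big\}$$
*satisfies $D(\tilde R)\le(1-\epsilon/4)D(\hat R_H)$ for all $(\theta,\sigma^2)$.*

*Proof.* Write $\Psi_0=E[\hat R_H(\hat R_H-r)]$ and $\Psi_1=E[V(V-r)1_{\mathcal B}]$. Then $E[G(\hat R_H-r)]=\Psi_0+L\Psi_1$.

If $\mathcal B$ has probability zero, then $E\hat R_H=E\hat R_0^+\ge r$. Hence $\Psi_0=Q+r(E\hat R_H-r)\ge Q$.

Otherwise, note that $\mathcal B$ is determined by $Y$, and that
$$E[V(V-r)\mid J,Y]=\frac{p(m+2J)}{m+2}\Big(p-r+\frac{2pJ}{m+2}\Big)\ge0 .$$
The inequality is strict if $J\ge1$ or $\lambda=0$. So $\Psi_1$ is positive and continuous on $[0,\infty)$. By (8), $(Q/2-\Psi_0)_+$ vanishes for large $\lambda$. Therefore $L<\infty$.

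In both cases $E[G(\hat R_H-r)]\ge Q/2$. Since $W$ is bounded on $\mathcal B$, the statistic $G$ is regular, and Lemma 1 gives $\epsilon>0$. Lemma 2 now yields $D(\tilde R)\le Q-\epsilon Q/2+\epsilon Q/4$. ∎

For the usual shrinkage functions there is a closed-form version.

**Corollary 1.** *Suppose that $0\le\phi\le2k$, that $\phi$ is nondecreasing, and that $\phi(w)/w$ is nonincreasing. Let $x_0=2\log(2m)$ and*
$$\tilde R_1=\max\Big\{\frac{4m}{4m+1}\hat R_0,\ \frac{r_*S}{n+2\sqrt{nx_0}+2x_0}\Big\}.$$
*Then, for all $(\theta,\sigma^2)$,*
$$D(\tilde R_1)\le\Big(1-\frac1{8m+2}\Big)D(\hat R_0^+).$$
*For $\delta_{JS}$ and $\delta_{JS}^+$ we have $\hat R_0<V$, and hence $\hat R_0^+=\hat R_H$, whenever*
$$p(p+2)^2<4k^2n^2(m+2).\tag{9}$$
*Condition (9) holds for all $p\ge6$ and $n\ge5$.*

The proof is in Appendix A. For $\delta_{JS}$, (3) gives $r_*=r(0)=2m/(n+2)$.

### 3.2 An admissible positive estimator

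Let $q_\omega$ be the density of $(X,S)$ at $\omega=(\theta,\sigma^2)$. For a discrete prior $\pi$, the Bayes estimator for the risk $D$ is
$$\hat\tau_\pi(x,s)=\frac{\sum_\omega\pi(\omega)\sigma^{-4}\tau(\omega)q_\omega(x,s)}{\sum_\omega\pi(\omega)\sigma^{-4}q_\omega(x,s)} .\tag{10}$$
General complete class theorems provide admissible improvements as limits of Bayes rules. The next theorem provides a proper prior and a uniform gap, with no assumption on $r$.

**Theorem 2.** *For every bounded measurable $\phi$ there are a constant $\Delta>0$ and a discrete probability distribution $\pi$ such that*
$$D(\hat R_\pi)\le D(\hat R_H)-\Delta\quad\text{for all }(\theta,\sigma^2).$$
*The estimator $\hat R_\pi$ is positive and real analytic on $\{s>0\}$, and it is admissible among all estimators.*

The proof is in Appendix B.

## 4 Improved estimators of the MSE matrix

### 4.1 An admissible positive definite estimator

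**Theorem 3.** *Let $\phi$ be bounded and measurable, and suppose that $\hat M_H$ has finite risk. There are a constant $\Delta>0$ and a discrete probability distribution $\pi$ such that*
$$D(\hat M_\pi)\le D(\hat M_H)-\Delta\quad\text{for all }(\theta,\sigma^2).$$
*The estimator $\hat M_\pi$ is positive definite and real analytic on $\{s>0\}$, and it is admissible among all estimators.*

This is also proved in Appendix B. By (2), the risk of $\hat M_H$ is finite if $p\ge5$ or if $\phi(w)/w$ is bounded.

For $\gamma=\infty$, $\hat M_H$ is the projection of $\hat M_0$ onto the nonnegative definite cone, so it is at least as good as $\hat M_0$. Theorem 3 therefore also improves on the UMVUE without the condition $\beta^{(1)}_{p,n}\ge0$ of [7], which was checked there only numerically.

### 4.2 An explicit estimator for the James–Stein case

For $\delta_{JS}$ we have
$$\ell_0=\frac Sn+A,\qquad A=\frac{p(p-2)S}{(n+2)^2W}.$$
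Consider the class
$$\hat M_\ell=\ell_0P+\ell(I-P),\qquad 0\le\ell\le S/n,$$
where $\ell$ is any statistic. It contains $\hat M_H$. It also contains the positive definite estimators in Section 4.2 of [7], which follow the construction of [10]. None of these changes the eigenvalue $\ell_0$.

We shrink that eigenvalue. Put
$$z=\frac{p-2}{(n+4)W},\qquad g=A\{1-(1-z)_+^2\},\qquad f=\min\Big(\frac g{2p},\frac Sn\Big),$$
$$\tilde M_\ell=\Big\{\frac Sn+A(1-z)_+^2\Big\}P+\max(\ell,f)(I-P).$$
Correcting a leading eigenvalue for its bias and for the error in its eigenvector is familiar from spiked covariance estimation; see Donoho et al. [3]. Here the correction gives exact dominance.

**Theorem 4.** *For $\delta_{JS}$ and all $p\ge3$, $n\ge1$, the estimator $\tilde M_\ell$ is positive definite with probability one, and $D(\tilde M_\ell)<D(\hat M_\ell)$ for all $(\theta,\sigma^2)$.*

The proof is in Appendix C.

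## 5 Risk performance

### 5.1 Estimators of the MSE

By (8), the risk of $\hat R_H$ tends to $2p^2/n$ as $\lambda\to\infty$. The best possible limit can be attained without losing dominance or positivity.

**Theorem 5.** *(i) For every estimator $\hat R$ and every $\Lambda\ge0$, the supremum of $D(\hat R)$ over $\{(\theta,\sigma^2):\lambda\ge\Lambda\}$ is at least $2p^2/(n+2)$.*

*(ii) Under the assumptions of Theorem 1, let*
$$\tilde R^{(\alpha)}=(1+W)^{-\alpha}\tilde R+\{1-(1+W)^{-\alpha}\}\frac{pS}{n+2}.$$
*For all sufficiently small $\alpha>0$, we have $D(\tilde R^{(\alpha)})\le(1-\epsilon/8)D(\hat R_H)$ everywhere, and $D(\tilde R^{(\alpha)})\to2p^2/(n+2)$ as $\lambda\to\infty$.*

By (i), no estimator improves on $\hat R_H$ everywhere by a fraction larger than $2/(n+2)$. The fraction $1/(8m+2)$ in Corollary 1 is thus of the optimal order when $p=O(n)$.

The positive estimators $\hat R(\psi_j)$ and $\hat R(\psi_j^{TR})$ in Section 3.2 of [7] have the two forms appearing in the next theorem.

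**Theorem 6.** *Consider $\delta_{JS}$ or $\delta_{JS}^+$, with $p\ge5$ and (9). For every $c\in(0,p/n)$, both $\max(\hat R_0,cS)$ and $\min\{V,\max(\hat R_0,cS)\}$ have strictly larger risk than the UMVUE for all sufficiently large $\lambda$.*

This covers the cases $(p,n)=(10,5)$, $(5,10)$ and $(10,10)$ simulated in [7]. The excess risk comes from an event of exponentially small probability, so simulations can easily miss it. Theorems 5 and 6 are proved in Appendix D.

### 5.2 Estimators of the MSE matrix

**Theorem 7.** *Consider $\delta_{JS}$ and put $b=p/(p+\lambda)$. Let $\min(p,n)\to\infty$, with no restriction on $p/n$. Uniformly in the parameters and in $\ell$,*
$$p^{-2}D(\hat M_\ell)=b^3(2-b)+o(1),\qquad p^{-2}D(\tilde M_\ell)=b^3(2-b)(1-b)^2+o(1).$$
*Uniformly in $\lambda$, with the infimum taken over all estimators,*
$$\inf_{\hat M}\ \sup_{\sigma=1,\ \|\theta\|^2=\lambda}p^{-2}D(\hat M)=b^3(2-b)(1-b)^2+o(1).$$
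*Consequently $\tilde M_\ell$ is asymptotically minimax. Its maximum risk is $(\kappa+o(1))p^2$, where*
$$\kappa=\max_{0\le b\le1}b^3(2-b)(1-b)^2=0.0489\ldots,$$
*whereas the maximum risk of $\hat M_\ell$ is $(1+o(1))p^2$. The admissible estimator of Theorem 3 can be chosen asymptotically minimax as well.*

The proof is in Appendix E.

## 6 Concluding remarks

Positivity, admissibility and uniform improvement on the estimators (4) can be achieved together, under the original quadratic losses. The uniform gain for the MSE is necessarily modest when $n$ is large. For the James–Stein MSE matrix, the maximum risk falls asymptotically by a factor of about twenty, and no further first-order reduction is possible.

The priors in Theorems 2 and 3 are not given in closed form, and the constants in Theorem 1 generally require numerical evaluation. Theorems 4 and 7 concern only $\delta_{JS}$. We have not studied the coverage of confidence sets built from the new matrices.

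## Appendix

### A Proof of Corollary 1

Put $K=\hat R_0^+$ and $\mu=EK$. The function $\bar\phi$ is nondecreasing and $\phi\le\bar\phi\le2k$. Hence $\chi\ge\phi(2k-\phi)\ge0$, which gives $r\le\mu\le p$. We first show that
$$\operatorname{Var}K\ge\mu^2/(4m).\tag{11}$$

Along the family $(c\theta,c^2)$, $c>0$, the mean of $K$ is $c^2\mu$. The Fisher information at $c=1$ is $2m+\lambda$. The Cramér–Rao inequality gives $\operatorname{Var}K\ge4\mu^2/(2m+\lambda)$, which proves (11) for $\lambda\le14m$.

Now let $\lambda\ge14m$. The function $\phi$ is locally Lipschitz with $0\le w\phi'\le\phi$. Therefore
$$2\chi-w\chi'\le2\chi+2(1+\phi)\phi=4(1+k)\bar\phi-2\phi\le8k(1+k).$$
Differentiating (3) with $U$ fixed, we obtain almost everywhere
$$S\,\partial_SK\ge pS/n-8k(1+k)S^2/U .$$
This also holds where $\hat R_0\le0$, because there the left side is zero and the right side is at most $\hat R_0$. Integration by parts, (7) and $n(1+k)\le m$ give
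$$\operatorname{Cov}(K,S)=2E[S\,\partial_SK]\ge2p(1-8m/\lambda)\ge6p/7 .$$
Since $\operatorname{Var}S=2n$, we get $\operatorname{Var}K\ge18p^2/(49n)$. This proves (11).

It follows that
$$E[K(K-r)]\ge D(K)\ge\operatorname{Var}K\ge\max\Big\{\frac{EK^2}{4m+1},\frac{r_*^2}{4m}\Big\}.$$
By Lemma 2(i), multiplying $K$ by $4m/(4m+1)$ lowers the risk by at least $D(K)/(4m+1)$.

Let $\psi(x)=n+2\sqrt{nx}+2x$. Lemma 1 of Laurent and Massart [11] states that $\Pr\{\chi^2_n\ge\psi(x)\}\le e^{-x}$ for $x>0$. Since $\psi(x)/x$ decreases, a standard exponential variable $\xi$ satisfies
$$E\Big(\frac{\chi_n^2}{\psi(x_0)}-1\Big)_+^2\le E\Big(\frac\xi{x_0}-1\Big)_+^2=\frac1{2m^2x_0^2}\le\frac1{34m^2}\le\frac1{8m(4m+1)} .$$
Here we used $m\ge4$. By Lemma 2(ii), the lower bound costs at most $D(K)/(8m+2)$. This proves the risk inequality.

For $\delta_{JS}$, the inequality $\hat R_0<V$ reads
$$\frac pn-\frac p{m+2}<\frac{k^2}W+\frac{pW}{m+2}.$$
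Minimizing over $W$ shows that it holds for all $W$ exactly when (9) holds.

For $\delta_{JS}^+$ the UMVUE is the same on $\{W\ge k\}$. On $\{W\le k\}$ it equals $Sh(W)$, where
$$h(w)=-p/n+w+2(p/n-k)(w/k)^{n/2}.\tag{12}$$
Here $h'>0$ and $wh'-h=p/n+(n-2)(p/n-k)(w/k)^{n/2}>0$. So $h(w)/(1+w)$ increases, and the inequality at $W=k$ implies it for $W\le k$.

Finally, the right side of (9) increases with $n$. At $n=5$, (9) becomes $51p^3+104p^2-2596p+2800>0$, which holds for $p\ge6$. ∎

### B Proofs of Theorems 2 and 3

Let $H$ be $\hat R_H$ or $\hat M_H$. The first lemma combines a separation argument with the classical observation that truncation conflicts with the analyticity of Bayes rules (cf. Sacks [12]).

**Lemma 3.** *There are an estimator $H_1$ and a constant $\Delta>0$ such that $D(H_1)\le D(H)-2\Delta$ everywhere.*

*Proof.* For regular $G$, put $\Psi_G=E\langle G,H-\tau\rangle$. It suffices to find $G$ with $\Psi_G>0$ on $[0,\infty]$. Lemmas 1 and 2(i) then allow $H_1=H-\epsilon G$ for small $\epsilon$.

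Suppose there is no such $G$. The functions $\Psi_G$ form a linear space of continuous functions on $[0,\infty]$ that misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\nu$ on $[0,\infty]$ with $\int\Psi_G\,d\nu=0$ for all regular $G$. Taking $G=H$ and using (8), we see that $\nu([0,\infty))>0$.

Write $H=\sum_\Pi Th_\Pi(Y)\Pi$, where $\Pi=1$ in the scalar case and $\Pi\in\{P,I-P\}$ in the matrix case. Take $G=Tu(Y)\Pi$, with $u$ bounded, measurable and compactly supported in $(0,1)$. By the representation in Section 2 and Fubini's theorem, for almost every $y$,
$$\|\Pi\|^2h_\Pi(y)\int_{[0,\infty)}e^{-\lambda/2}F_2(\lambda y)\,d\nu=\int_{[0,\infty)}e^{-\lambda/2}F_\Pi(\lambda,y)\,d\nu .$$
Here $F_\Pi(\lambda,y)$ is the series $F_1(\lambda y)$ with its $j$th term multiplied by $E[\langle\Pi,\tau\rangle\mid J=j]$. We used that $\langle\Pi,\tau\rangle$ depends on the data only through $C$. The multipliers lie in $(0,\sup r]$.

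Both integrals are power series in $y$ with nonnegative coefficients and a positive constant term. By (6) they converge for $y<1$. Thus each $h_\Pi$ agrees almost everywhere with a positive analytic function on $(0,1)$.

In particular, $h_\Pi$ cannot vanish on a set of positive measure. Nor can it equal its upper truncation level on such a set: it would then be almost everywhere a positive constant, whereas $h_\Pi(y)\to0$ as $y\to1$. So neither truncation in (4) is active, and $H$ is almost surely the UMVUE. Unbiasedness now gives $\Psi_H=D(H)>0$ on $[0,\infty]$, a contradiction. ∎

The second lemma is in the spirit of the density theorem of Arrow, Barankin and Blackwell [1]. We derive it from Ekeland's principle [5], in the following form. If $F$ is real valued, upper semicontinuous and bounded above on a complete metric space, then for each $\eta>0$ there is a point $x$ with $F(y)\le F(x)+\eta\operatorname{dist}(x,y)$ for all $y$.

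**Lemma 4.** *If $H_1$ has bounded risk and $\eta>0$, there is a discrete probability distribution $\pi$ such that $D(\hat\tau_\pi)\le D(H_1)+\eta$ everywhere.*

*Proof.* Fix a parameter point $\omega_0$. Let $\mathcal P$ be the set of nonnegative summable functions $\pi$ on the parameter space with $\pi(\omega_0)\ge1$. It is complete in the $\ell^1$ metric. Formula (10) makes sense for $\pi\in\mathcal P$ and is unchanged by normalizing $\pi$.

Let $\mathcal K$ consist of the bounded measurable functions of $(x,s)$, with values in the same space as $\tau$, that have compact support in $\{s>0\}$. On each such support, $\sigma^{-4}q_\omega$ is bounded uniformly in $\omega$. Hence $H_1+u$ has bounded risk for $u\in\mathcal K$. Define
$$F(\pi)=\inf_{u\in\mathcal K}\sum_\omega\pi(\omega)\{D_\omega(H_1+u)-D_\omega(H_1)\}.$$
This function is finite and nonpositive. It is upper semicontinuous, being an infimum of continuous linear functions.

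The set $\mathcal K$ is dense in $L^2$ for the weight $\sum_\omega\pi(\omega)\sigma^{-4}q_\omega$. So the infimum equals the minimum over all estimators, which is attained at $\hat\tau_\pi$.

Take $\pi$ from Ekeland's principle. For any $\omega$ and $x>0$, put $\pi_x=\pi+x1_{\{\omega\}}$. Then
$$F(\pi)+x\{D_\omega(\hat\tau_{\pi_x})-D_\omega(H_1)\}\le F(\pi_x)\le F(\pi)+\eta x .$$
Thus $D_\omega(\hat\tau_{\pi_x})\le D_\omega(H_1)+\eta$. As $x\downarrow0$, we have $\hat\tau_{\pi_x}\to\hat\tau_\pi$ pointwise. Fatou's lemma finishes the proof. ∎

*Proof of Theorems 2 and 3.* Lemma 3, followed by Lemma 4 with $\eta=\Delta$, gives the risk inequality. The estimator $\hat\tau_\pi$ is the almost everywhere unique Bayes rule and has finite Bayes risk. All the sampling distributions are equivalent, so it is admissible. It is an average of positive (definite) values of $\tau$, so it is positive (definite).

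For analyticity, cancel $s^{n/2-1}$ in (10) and recall that $\tau/\sigma^2$ is bounded. At a complex point $(x,s)$, each term is bounded by a constant times
$$\pi(\omega)\,\sigma^{-j}\exp\{-(\operatorname{Re}s-\|\operatorname{Im}x\|^2)/(2\sigma^2)\},\qquad j\in\{m+2,m+4\}.$$
Both series therefore converge uniformly in a complex neighbourhood of each real point with $s>0$. ∎

### C Proof of Theorem 4

Positive definiteness is clear. The entries of $\tilde M_\ell/S$ are bounded, so its risk is finite. For $p=3,4$ the risk of $\hat M_\ell$ is infinite, since $E[U^{-2}]=\infty$. We may therefore assume $p\ge5$.

Put $\mu_0=\langle P,M\rangle=a+dC$ and $\mu_1=(r-\mu_0)/(p-1)\ge0$. Projecting $M$ onto the span of $P$ and $I-P$ gives
$$\|xP+y(I-P)-M\|^2=(x-\mu_0)^2+(p-1)(y-\mu_1)^2+d^2\Big\{1-C^2-\frac{(1-C)^2}{p-1}\Big\}.\tag{13}$$

Unbiasedness of $\hat M_0$ gives
$$a+d=E[\ell_0-(\ell_0-\ell_1)(1-C)],\qquad (p-1)d=E[(\ell_0-\ell_1)(pC-1)].$$
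Here $\ell_0-\ell_1=(p+2)kS^2/\{(n+2)U\}$. Conditioning on $J$ and writing $\beta=nk\,E[1/\{N(N-2)\}]$, we obtain
$$E\ell_0-(a+d)=(p+2)(p-1)\beta,\qquad d=nk(p+2)E\Big[\frac{1-p/N}{N-2}\Big]\ge0.\tag{14}$$

Replacing $\ell_0$ by $\ell_0-g$ lowers the first term of (13) by $g(2\ell_0-g-2\mu_0)$, and $\mu_0\le a+d$. Replacing $\ell$ by $\max(\ell,f)$ raises the second term by at most $(p-1)f^2\le\eta g^2$, where $\eta=(p-1)/(4p^2)$. Hence
$$D(\hat M_\ell)-D(\tilde M_\ell)\ge E[gZ],\qquad Z=2\ell_0-(1+\eta)g-2(a+d).$$

Write $A=c_0Sz$ with $c_0>0$, and let $\zeta(z)=z\{1-(1-z)_+^2\}$. Then
$$g=c_0S\zeta(z),\qquad Z=2S/n+c_0S\{2z-(1+\eta)\zeta(z)\}-2(a+d).$$
We have $\zeta(0)=0$, $0\le\zeta'\le4/3$ and $\eta<1/2$. So $g$ and $Z$ are both nondecreasing in $S$ and nonincreasing in $U$. Chebyshev's covariance inequality, applied successively to these independent variables, gives $E[gZ]\ge Eg\cdot EZ$.

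It remains to show that $EZ>0$. Weighting the law of $(S,U)$ given $J$ by $S^2/U$ changes the degrees of freedom to $n+4$ and $N-2$. Also $E[A\mid J]=pnk/(N-2)$ and $g\le A\min(1,2z)$. Therefore
$$E[g\mid J]\le\frac{pnk}{N-2}\min\Big\{1,\frac{2(p-2)}{N-4}\Big\}\le\frac{pnk}{N-2}\cdot\frac{2p}N .$$
For the last step, use the first entry of the minimum when $N\le2p$ and the second when $N\ge2p$. Thus $Eg\le2p^2\beta$, and (14) gives
$$EZ\ge2\beta\{(p+2)(p-1)-(1+\eta)p^2\}=\tfrac12(3p-7)\beta>0 .$$
Since $Eg>0$, the theorem follows. ∎

### D Proofs of Theorems 5 and 6

*Proof of Theorem 5.* (i) We use the classical fact that $S/(n+2)$ is minimax for $\sigma^2$ under the loss $(\hat\sigma^2/\sigma^2-1)^2$ when $\theta$ is unknown, with risk $2/(n+2)$; see, for example, [14].

Suppose that the supremum is $p^2c$ with $c<2/(n+2)$. For a fixed unit vector $v$, put $u_i(x,s)=\hat R(x+iv,s)/p$. Since $r(\lambda)\to p$, at every fixed parameter point
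$$\limsup_i E(u_i/\sigma^2-1)^2\le c .$$
By weak compactness in $L^2$ at one parameter point and Mazur's lemma, there are convex combinations of ever later terms $u_i$ that converge almost everywhere. By convexity and Fatou's lemma, their limit has risk at most $c$ at every parameter point. This contradicts minimaxity.

(ii) The limiting risk follows from Lemma 1. Since $\inf Q>0$, it suffices to prove
$$\limsup_{\alpha\downarrow0}\ \sup_\lambda\{D(\tilde R^{(\alpha)})-D(\tilde R)\}\le0 .$$
Take $\alpha_i\to0$ and a sequence $\lambda_i$ converging in $[0,\infty]$. If its limit is finite, the difference tends to zero by (5) and dominated convergence.

If $\lambda_i\to\infty$, pass to a subsequence with $\lambda_i^{-\alpha_i}\to x\in[0,1]$. The variables $\log\{(1+W)/\lambda_i\}$ are tight, so $(1+W)^{-\alpha_i}\to x$ in probability. Let $c_1=\lim_{W\to\infty}\tilde R/S$. As in Lemma 1, the two risks converge to the values of $c\mapsto E(cS-p)^2$ at $xc_1+(1-x)p/(n+2)$ and at $c_1$. This function is convex with its minimum at $p/(n+2)$, so the first value does not exceed the second. ∎

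*Proof of Theorem 6.* By (3) and (12), $\hat R_0/S$ increases strictly and continuously from negative values to $p/n$. Its risk is finite since $p\ge5$, and $\hat R_0<V$ by Corollary 1.

Write $\hat R_0=Th(Y)$, and write either competitor as $T\tilde h(Y)$. Both functions are continuous. There is $y_0\in(0,1)$ with $h(y_0)>0$ such that $\tilde h>h$ on $(0,y_0)$ and $\tilde h=h$ on $[y_0,1)$. By (5), the excess risk multiplied by $e^{\lambda/2}$ is
$$\int_0^{y_0}(\tilde h-h)\{(\tilde h+h)F_2(\lambda y)-2rF_1(\lambda y)\}\rho(y)\,dy .$$

Choose $0<y_1<y_2<y_3<y_0$ with $h\ge h(y_0)/2$ on $[y_1,y_0]$. By (6), $F_1(x)/F_2(x)\to0$. For large $\lambda$ the integrand is therefore nonnegative on $[y_1,y_0]$, and its integral over $[y_2,y_3]$ is at least a positive constant times $e^{\lambda y_2/2}$. The integral over $(0,y_1)$ is $O(\lambda^{n/2+2}e^{\lambda y_1/2})$. The total is positive for large $\lambda$. ∎

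### E Proof of Theorem 7

For uniformity it suffices to consider arbitrary sequences along which $b$ converges. We denote the limit again by $b\in[0,1]$.

Chebyshev's inequality shows that $S/n$, $U/(p+\lambda)$, $N/(p+\lambda)$ and $U(1-C)/p$ all tend to one in probability. Every fixed moment of $S/n$ and of $p/U$ is eventually bounded, because $U$ is stochastically at least $\chi^2_p$. Hence, in $L^2$,
$$C\to1-b,\qquad \ell_0/p\to b,\qquad (\ell_0-g)/p\to b(1-b)^2 .$$

By (14), $d/p\to b(1-b)$. Since $pa+d=r\le p$, we have $0\le a\le1$ and $0\le\mu_1\le p/(p-1)$. It follows that $\mu_0/p\to b(1-b)^2$ in $L^2$.

Now take expectations in (13) and divide by $p^2$.

- The first term tends to $b^4(2-b)^2$ for $\hat M_\ell$ and to zero for $\tilde M_\ell$.
- The second term is $O(1/p)$ for both, since $0\le\ell,f\le S/n$.
- The third term tends to $b^3(2-b)(1-b)^2$.

Since $b(2-b)+(1-b)^2=1$, this proves the two risk formulas.

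For the lower bound, fix $\sigma=1$ and give $\theta$ the uniform distribution on the sphere of radius $\sqrt\lambda$. The posterior mean of $M$ is invariant under all orthogonal maps fixing $X$. It therefore lies in the span of $P$ and $I-P$. By (13), the Bayes risk is at least the expectation of the third term. The estimator $\tilde M_\ell$ attains this bound asymptotically.

On $[0,1]$, the function $b^3(2-b)$ has maximum one. The function $b^3(2-b)(1-b)^2$ has its maximum $\kappa$ at $b=(7-\sqrt{13})/6$.

Finally, choose $\ell$ so that $\hat M_\ell=\hat M_H$, and take $H_1$ and $\Delta$ from Lemma 3. By convexity and Theorem 4, the risk of $(1-1/p)\tilde M_\ell+H_1/p$ is at most $D(\hat M_H)-2\Delta/p$. It is also at most $D(\tilde M_\ell)+O(p)$. Applying Lemma 4 to this estimator with $\eta=\min(1,\Delta/p)$ proves the last assertion. ∎
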